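# The law of the wavelet estimator of a multivariate mode and its dependence on the Daubechies order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the maximizer of a linear wavelet density estimator on $\mathbb R^d$ has a density, and we answer the question for tensor products of the extremal-phase Daubechies scaling functions of every order $N\ge2$. For $N=2$, the maximizer lies in an explicit countable set. For $N\ge3$, we assume that the sample has a joint density, and we work on the event that the dyadic cell of the maximizer contains at least $(2N-1)^d$ observations. On this event, the law is singular continuous for $N=3,4$, each coordinate being confined to a fixed set of Hausdorff dimension less than one, and it is absolutely continuous for $N\ge5$. For independent data from a smooth density with a unique nondegenerate mode, and for a suitable range of undersmoothing resolution levels, the estimator is asymptotically normal at the usual rate exactly when $N\ge3$. The convergence holds in total variation exactly when $N\ge5$.

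**Keywords:** mode estimation; wavelet-based estimators; singular distributions; Hausdorff dimension; Lyapunov exponents; total variation

**Mathematics Subject Classification:** 62G07, 62G20, 42C40, 28A80, 60F05

## 1. Introduction

The mode of a density is usually estimated by maximizing a density estimator. For kernel estimators, this procedure goes back to [1], and its limit theory is developed in [2–4], among others. The standard argument expands the gradient of the estimator around the mode and inverts an estimated Hessian matrix.

Didi and Bouzebda [5] study wavelet estimators of density derivatives for stationary ergodic processes with conditional densities; see [6] for weakly dependent data. In their Section 4, they introduce the lexicographically smallest maximizer of the linear wavelet estimator and treat its rate of convergence by the same expansion. This presupposes two derivatives of the scaling function, which the widely used Daubechies functions of low order do not have. The graph of the density estimator is then self-affine, and a question arises that precedes any discussion of rates: *where can its maximum be located?*

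We have not found this question in the literature. Its answer involves all three types in the Lebesgue decomposition. The law of the mode estimator is discrete for order two. Provided that the sample has a joint density and the modal cell contains enough observations, it is singular continuous for orders three and four, and absolutely continuous from order five on. These are finite-sample statements, and they need no mixing condition. For independent data, under the conditions of Theorem 3.2, we also prove asymptotic normality from order three on. For orders three and four, the estimator is thus asymptotically normal while its total variation distance to the normal limit tends to one.

The closest mathematical work concerns fractal functions. Matrix products describe the local regularity of scaling functions [7], and a Lyapunov exponent gives their regularity at almost every point [8]. This does not settle our question, because a maximizer is selected by the function itself and need not be typical for it. Maximizers of Takagi-type functions are studied in [9], and extreme points of planar self-similar sets in [10]. Thin contact sets of convex envelopes also appear in [11], for integrated Brownian motion. Here we need one exceptional set that serves for almost every function in a linear space, and this space contains parabolas peaking at any prescribed point. We construct it from two Lyapunov exponents and a mean porosity argument in the spirit of [12].

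The paper is organized as follows. Section 2 recalls the wavelets and defines the estimator. Section 3 contains the assumptions and the main results. Section 4 applies them to the curvature at the estimated mode, and Section 5 concludes. The proofs are in Appendix A, and the matrix inequalities they use are verified in Appendix B.

**Notation.** The letters $C,c$ denote positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\operatorname{osc}_I g=\sup_Ig-\inf_Ig$, and $d_{TV}(\mu,\nu)=\sup_U|\mu(U)-\nu(U)|$, where $U$ ranges over the Borel sets.

## 2. Mathematical backgrounds

### 2.1. Daubechies scaling functions

Let $\varphi$ be the extremal-phase Daubechies scaling function of order $N\ge2$ [13]. It is supported in $[0,2N-1]$, has integral one, and satisfies
$$\varphi(t)=\sum_{k=0}^{2N-1}p_k\varphi(2t-k),\qquad p(z)=\sum_kp_kz^k=(1+z)^Nr(z),\qquad r(z)=\sum_{k=0}^{N-1}r_kz^k.$$
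Coefficients outside these ranges are zero. We use three known properties.

**(W.1)** The function $\varphi$ is continuous, and it is $C^1$ for $N\ge3$. Its integer translates are orthonormal, and the expansion in these translates reproduces polynomials of degree less than $N$ [7, 13].

**(W.2)** The functions $\varphi(\cdot+j)$, $0\le j\le2N-2$, are linearly independent on $[0,1]$ [14].

**(W.3)** For $N\ge5$, $\varphi$ belongs to the Sobolev space $H^2(\mathbb R)$.

Regarding (W.3), the Sobolev exponents for $N=5,6$ are $2.09\ldots$ and $2.38\ldots$ [15]. For $N\ge7$, use the bound $|\widehat\varphi(\xi)|\le C(1+|\xi|)^{-\gamma_N}$ of [13, Section 7.1], in which $4^{-\gamma_N}=\mathbb P(\mathrm{Bin}(2N-1,1/4)\ge N)$. This probability decreases with $N$ and is below $2^{-5}$ at $N=7$, so $\gamma_N>5/2$.

### 2.2. Linear wavelet estimator and its mode

Put $\phi(\mathbf x)=\prod_{j=1}^d\varphi(x_j)$ and $h=2^{-m}$. The linear wavelet estimator at level $m$ is
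$$\widehat f_n(\mathbf x)=\sum_{\mathbf k\in\mathbb Z^d}\widehat c_{\mathbf k}\,\phi(\mathbf x/h-\mathbf k),\qquad \widehat c_{\mathbf k}=\frac1{nh^d}\sum_{i=1}^n\phi(\mathbf X_i/h-\mathbf k).$$
It is continuous and compactly supported, with integral one. As in [5], $\widehat{\boldsymbol\Theta}_n$ is its lexicographically smallest global maximizer.

The cubes $h(\mathbf k+[0,1)^d)$ are called cells. Let $G_n$ be the event that the cell containing $\widehat{\boldsymbol\Theta}_n$ contains at least $M=(2N-1)^d$ observations, and set
$$\mu_n(U)=\mathbb P(\widehat{\boldsymbol\Theta}_n\in U,\ G_n).$$

## 3. Assumptions and main results

Let $\mathcal F_i=\sigma(\mathbf X_1,\dots,\mathbf X_i)$, with $\mathcal F_0$ trivial. Each result specifies which of the following conditions it uses.

**(C.1)** Each $\mathbf X_i$ has a conditional density $f^{\mathcal F_{i-1}}$ given $\mathcal F_{i-1}$. Equivalently, every finite sample has a joint density.

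**(C.2)** The process is stationary, its marginal density $f$ is uniformly continuous, and $\bar f_n=n^{-1}\sum_{i\le n}f^{\mathcal F_{i-1}}$ converges uniformly to $f$ almost surely.

**(C.3)** The observations are independent with common density $f$. This density has bounded continuous derivatives up to order three and a unique global maximizer $\boldsymbol\Theta$, and $H=D^2f(\boldsymbol\Theta)$ is nonsingular.

The convergence in (C.2) is the ergodic condition of [5]. Condition (C.3) implies the other two.

**Theorem 3.1.** *Let $n,d\ge1$ and $m$ be arbitrary.*

*(i) If $N=2$, then for every sample each coordinate of $\widehat{\boldsymbol\Theta}_n/h$ belongs to*
$$S=\mathbb Z+\{1,\tfrac12,\tfrac14,\tfrac18,\dots\}.$$

*(ii) If $N\in\{3,4\}$, there is a Borel set $E_N\subset[0,1]$ of Hausdorff dimension less than one, depending only on $N$, with the following property. Under (C.1), each one-dimensional marginal of $\mu_n$ has no atoms and is carried by $h(\mathbb Z+E_N)$.*

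*(iii) If $N\ge5$ and (C.1) holds, then $\mu_n$ is absolutely continuous on $\mathbb R^d$.*

The restriction to $G_n$ disappears in large samples.

**Lemma 3.1.** *Assume (C.1) and (C.2), and let $h=h_n\to0$ with $nh_n^d/\log n\to\infty$. Almost surely, $\|\widehat f_n-f\|_\infty\to0$ and $G_n$ occurs for all large $n$.*

**Remark 3.1.** The set $E_N$ does not depend on the dimension, the sample size or the law of the data. As there are only countably many levels, Theorem 3.1 also covers any data-driven choice of $m$. In (ii), the carrier is then $\bigcup_m2^{-m}(\mathbb Z+E_N)$, which has the same dimension as $E_N$.

### 3.1. Asymptotic normality results

For $N\ge3$, define
$$\Gamma(\mathbf t)=\sum_{\mathbf k}\nabla\phi(\mathbf t-\mathbf k)\nabla\phi(\mathbf t-\mathbf k)^\top,\qquad \Sigma_n=f(\boldsymbol\Theta)H^{-1}\Gamma(\boldsymbol\Theta/h_n)H^{-1}.$$
The matrix $\Gamma$ is continuous and periodic. It is positive definite, because the reproduction of linear functions gives
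$$\sum_{\mathbf k}k_j\nabla\phi(\mathbf t-\mathbf k)=\mathbf e_j,\qquad j=1,\dots,d.\tag{3.1}$$

**Theorem 3.2.** *Assume (C.3), $nh_n^{d+4}/\log n\to\infty$ and $nh_n^{d+6}\to0$. Put $\boldsymbol\xi_n=\sqrt{nh_n^{d+2}}\,(\widehat{\boldsymbol\Theta}_n-\boldsymbol\Theta)$.*

*(i) If $N=2$, no subsequence of $\boldsymbol\xi_n$ has a nondegenerate normal limit, whatever deterministic centering is used.*

*(ii) If $N\ge3$, then $\Sigma_n^{-1/2}\boldsymbol\xi_n\xrightarrow{\mathcal D}\mathcal N(0,I_d)$.*

*(iii) Moreover,*
$$\lim_{n\to\infty}d_{TV}\big(\mathcal L(\Sigma_n^{-1/2}\boldsymbol\xi_n),\mathcal N(0,I_d)\big)=\begin{cases}1,&N=3,4,\\0,&N\ge5.\end{cases}$$

**Remark 3.2.** For $N=3,4$, the normal approximation gives asymptotically correct probabilities for rectangles and ellipsoids. It fails as badly as possible for general Borel sets.

## 4. Application to the curvature at the estimated mode

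To use Theorem 3.2 for inference, one must estimate $H$. The natural candidate is the Hessian of $\widehat f_n$ at $\widehat{\boldsymbol\Theta}_n$. A rough function may be twice differentiable at particular points, and one might hope that its maximizer is among them. The next result rules this out.

**Corollary 4.1.** *Let $N\in\{3,4\}$ and assume (C.1). Almost surely on $G_n$, for every $j$,*
$$\limsup_{s\to0}\frac{\widehat f_n(\widehat{\boldsymbol\Theta}_n)-\widehat f_n(\widehat{\boldsymbol\Theta}_n+s\mathbf e_j)}{s^2}=\infty.$$

For these orders, the limit covariance is governed by the Hessian of $f$, although the estimator has no Hessian at its own mode. The matrix $H$ has to be estimated in another way.

## 5. Concluding remarks

The Daubechies order determines the type of the law of the wavelet mode estimator. Under the conditions of Theorem 3.2, order three is the threshold for asymptotic normality, and order five is the threshold for asymptotic normality in total variation.

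The statements for $N\ge5$ use only (W.1)–(W.3). The proof of Theorem 3.1(ii) applies to any other spectral factorization for which Lemma A.3 can be verified; we have done this for the extremal-phase filters only. We have not determined the exact dimension of the singular laws, and Theorem 3.2 is restricted to independent observations.

## A. Proofs

Let $V$ be the space of functions on $[0,1]$ with the basis in (W.2), and let $\Pi\subset V$ be the polynomials of degree less than $N$. The restriction of $\widehat f_n$ to a closed cell, rescaled to $[0,1]^d$, belongs to $\mathbb V=V^{\otimes d}$.

For $e\in\{0,1\}$, put $R_eg(t)=g((e+t)/2)$. A binary word $w=e_1\dots e_k$ labels a closed dyadic interval $I_w$ of length $2^{-k}$. The operator $R_w=R_{e_k}\cdots R_{e_1}$ restricts a function to $I_w$ and rescales it. Other products indexed by $w$ are ordered in the same way. Set
$$A_e=(r_{2i+e-j})_{0\le i,j\le N-2},\qquad B_e=A_e^\top.$$

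**Lemma A.1.** *The operators $R_e$ are invertible on $V$, and they act on $V/\Pi$ by $B_e$ in suitable coordinates. If $N\ge3$, every nonconstant $F\in\mathbb V$ satisfies $\nabla F\ne0$ almost everywhere.*

*Proof.* We have $R_e[\varphi(\cdot+i)]=\sum_jp_{2i+e-j}\varphi(\cdot+j)$. Up to sign, the determinant is $p_0$ or $p_{2N-1}$ times the resultant of the even and odd parts of $p$. These have no common root, since $p_0\ne0$ and orthonormality gives $p_{\rm ev}(z)p_{\rm ev}(1/z)+p_{\rm od}(z)p_{\rm od}(1/z)=2$.

For $g=\sum_jc_j\varphi(\cdot-j)$, put $D(z)=(1-z)^N\sum_jc_jz^j$. The coefficients $D_0,D_{-1},\dots,D_{2-N}$ vanish exactly when $g\in\Pi$, so they are coordinates on $V/\Pi$. Refinement replaces $D(z)$ by $r(z)D(z^2)$, which gives the matrices $B_e$.

Now let $U$ be $V$ or $\{g':g\in V\}$. The map $u\mapsto|\{u=0\}|$ is upper semicontinuous and less than one on the unit sphere of $U$, so its maximum $\eta$ is less than one. Since $R_w$ is injective on $U$, the zero set of a nonzero $u$ has relative measure at most $\eta$ in every dyadic interval. By the density theorem, it is null. Fubini's theorem extends this to tensor products of these spaces, hence to any nonzero $\partial_jF$. □

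The next lemma transfers statements about almost every $F\in\mathbb V$ to the estimator.

**Lemma A.2.** *Let $N\ge3$ and assume (C.1). Let $\mathcal Z\subset\mathbb V$ be a null set that is invariant under adding constants. For every cell, the probability that it contains at least $M$ observations and that the rescaled restriction of $\widehat f_n$ belongs to $\mathcal Z$ is zero.*

*Proof.* By (C.1), it suffices to show that the corresponding set of samples is Lebesgue null. Fix $M$ indices whose observations fall in the cell, at relative positions $\mathbf s_1,\dots,\mathbf s_M$, and fix the other observations. The coefficient vector of the restriction is a fixed vector plus $(nh^d)^{-1}\sum_i\Phi(\mathbf s_i)$, where $\Phi$ lists the $M$ basis functions of $\mathbb V$. The coordinates of $\Phi$ sum to one. The coefficient vector therefore stays in a translate of $L=(1,\dots,1)^\perp$, which is transversal to the constants and meets $\mathcal Z$ in a relatively null set.

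Let $L'$ be a proper subspace of $L$, and take a nonzero $\mathbf c\in L$ orthogonal to $L'$. The function $\mathbf c\cdot\Phi$ is nonconstant by (W.2). By Lemma A.1, for almost every $\mathbf s$ some $\partial_j\Phi(\mathbf s)$ lies outside $L'$. By induction, the $C^1$ map $\sum_i\Phi(\mathbf s_i)$ is a submersion into the hyperplane at almost every point. Preimages of null sets are therefore null. □

In Lemmas A.3–A.6, $N\in\{3,4\}$. For a uniformly distributed word $w$ of length $k$, define
$$\alpha_1=-\lim_k\frac1k\mathbb E\log_2\|B_w\|,\qquad\alpha_1+\alpha_2=-\lim_k\frac1k\mathbb E\log_2\|\wedge^2B_w\|.$$

**Lemma A.3.** *The matrices $B_0,B_1$ have no nontrivial common invariant subspace. Moreover, $\alpha_1<2$ and $\alpha_1+\alpha_2>4$.*

This is proved in Appendix B.

**Lemma A.4.** *A function $g\in V\setminus\Pi$ is neither convex nor concave on any nondegenerate interval.*

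*Proof.* Otherwise, after applying some $R_w$, we may assume that $g'$ is monotone on $[0,1]$. Then
$$\sum_{|w|=k}\operatorname{osc}_{[0,1]}(R_wg)'=2^{-k}\operatorname{osc}_{[0,1]}g'.$$
The class $v\ne0$ of $g$ in $V/\Pi$ thus satisfies $\sum_{|w|=k}\|B_wv\|=O(2^{-k})$. The vectors with this property form an invariant subspace, which must be the whole space. Hence $\mathbb E\|B_w\|=O(4^{-k})$, and Jensen's inequality gives $\alpha_1\ge2$, a contradiction. □

Fix $\delta>0$ with $7\delta<2-\alpha_1$, and put
$$\alpha=\alpha_1+\delta,\qquad\gamma=2-3\delta,\qquad\text{so that}\quad2\gamma-\alpha>2.\tag{A.1}$$
Let $W$ be $V$ modulo affine functions, let $P$ be the image of $\Pi$ in $W$, and let $T_e$ be the operator induced by $R_e$ on $W$. On $P$, both $T_e$ are triangular in the monomial basis, with diagonal entries in $(0,1/4]$. We may therefore choose a Euclidean norm on $W$ with $\|T_e|_P\|\le2^{-2+\delta}$. This norm is equivalent to $\operatorname{osc}_{[0,1]}g'$.

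Call a word of length $k$ *regular* if the two largest singular values of $T_w$ satisfy
$$s_1(T_w)\ge2^{-\alpha k},\qquad s_2(T_w)\le2^{-(2-2\delta)k}.\tag{A.2}$$
The proportion of irregular words is exponentially small in $k$. To see this, we use two facts about independent products drawn from a finite set of invertible matrices [16], [17, Chapter 4]:

- For an irreducible family, $k^{-1}\mathbb E\log_2\|B_wv\|$ converges to the top Lyapunov exponent, uniformly over unit vectors $v$.
- For a block triangular family, the top exponent is the largest of those of the diagonal blocks.

The first fact and Azuma's inequality, applied to long blocks of fixed length, give the first bound in (A.2) outside an exponentially small proportion of words. The diagonal blocks of $\wedge^2T_w$ act on $\wedge^2P$, $P\otimes(W/P)$ and $\wedge^2(W/P)$. By the second fact and Lemma A.3, the top exponent of $\wedge^2T_w$ is $-(\alpha_1+2)$. Submultiplicativity and Hoeffding's inequality then give $s_1s_2\le2^{-(\alpha_1+2-\delta)k}$ outside an exponentially small proportion. Dividing yields the second bound.

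**Lemma A.5.** *There is a Borel set $E_N\subset[0,1]$ of Hausdorff dimension less than one with the following property. If $g\in V$ attains its maximum at $t\notin E_N$, then infinitely many regular words $w$ satisfy*
$$t\in I_w\quad\text{and}\quad\sup_{I_w}|g'|\le C|I_w|^{\gamma-1},$$
*where $C$ does not depend on $g$ or $t$.*

*Proof. Step 1: forbidden intervals.* Choose $\tau>0$ such that $\|T_eu\|\le2^{-2+2\delta}$ for every unit vector $u$ within distance $2\tau$ of $P$. Let $\mathcal K$ be the compact set of unit vectors at distance at least $\tau$ from $P$.

Take $u\in\mathcal K$. By Lemma A.4, a representative of $u$ lies strictly below one of its chords on some interval. By the same lemma, it lies strictly above another chord on some closed dyadic subinterval of that interval. These inequalities are unaffected by adding affine functions, and they persist under small perturbations. A function cannot attain its maximum where it lies strictly below a chord. Hence no function whose class is near $u$ or $-u$ attains its maximum on this subinterval.

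By compactness, there are $\eta>0$ and $J\ge1$ with the following property. Each $u\in\mathcal K$ has a *forbidden word* of length $J$, whose interval contains no maximizer of any function with class within $\eta$ of $\pm u$.

*Step 2: the exceptional set.* For each word $w$, fix a unit top left singular vector $u_w$ of $T_w$. Call $w$ *active* if $u_w\in\mathcal K$. Choose $\Lambda_0\ge0$ with $\|T_e\|\le2^{\Lambda_0}$, and put $\pi=\delta/(2\Lambda_0+4)$. Write $w_k(t)$ for the first $k$ binary digits of $t$. Let $E(k_0)$ be the set of $t$ such that:

- for every $j\ge k_0$ with $w_j(t)$ active, the next $J$ digits do not form the forbidden word of $u_{w_j(t)}$;
- for all large $k$, at least $\pi k$ of the words $w_j(t)$ with $k_0\le j<k$ are active.

In the second condition, some residue class modulo $J$ contains at least $\pi k/J$ of the active indices. For fair independent digits, and along a fixed residue class, each forbidden word is avoided with conditional probability $1-2^{-J}$. The proportion of words of length $k+J$ that meet both requirements at time $k$ is thus at most $J(1-2^{-J})^{\pi k/J}$.

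A set whose points lie infinitely often in an exponentially small proportion of the dyadic intervals has dimension less than one, with a bound depending only on the exponential rate. Here the rate does not depend on $k_0$. We define $E_N$ as the union of the sets $E(k_0)$, the dyadic rationals, and the set of points with infinitely many irregular prefixes. Its dimension is less than one.

*Step 3: maximizers outside $E_N$.* Let $g$ attain its maximum at $t\notin E_N$. Write $\bar g$ for its class in $W$, and $w_k=w_k(t)$. Suppose that $\|T_{w_k}\bar g\|\ge2^{-\gamma k}$ for all large $k$, and put $u_k=T_{w_k}\bar g/\|T_{w_k}\bar g\|$. By (A.2),
$$\min_\pm\|u_k\pm u_{w_k}\|\to0.$$
The function $R_{w_k}g$ attains its maximum at the rescaled position of $t$. By Step 1, $t$ avoids the forbidden word at every sufficiently late active index.

Let $n_k$ count the indices $j<k$ with $\operatorname{dist}(u_j,P)>2\tau$. The assumed lower bound gives
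$$-(2-3\delta)k\le O(1)+\Lambda_0n_k-(2-2\delta)(k-n_k),$$
so $\liminf n_k/k\ge2\pi$. All but finitely many of these indices are active. Thus $t$ belongs to some $E(k_0)$, a contradiction.

It follows that $\|T_{w_k}\bar g\|<2^{-\gamma k}$ infinitely often. For these $k$, we have $\operatorname{osc}_{I_{w_k}}g'\le C2^{-(\gamma-1)k}$. Since $g'(t)=0$ and $w_k$ is eventually regular, the lemma follows. □

**Lemma A.6.** *Almost every $F\in\mathbb V$ has a unique maximizer $\boldsymbol\theta=(\theta_1,\boldsymbol\theta')$ on $[0,1]^d$. Each of the following conditions defines a null set of functions $F$:*

*(a) $\theta_1\notin E_N$;*

*(b) $\theta_1=t$ and $\partial_1F(\boldsymbol\theta)=0$, for a given $t$;*

*(c) $F(\boldsymbol\theta)-F(x,\boldsymbol\theta')=O((x-\theta_1)^2)$ as $x\to\theta_1$ in $[0,1]$.*

*Proof.* We start with a standard consequence of Alexandrov's theorem; compare [18]. For a fixed $F$, the convex Lipschitz function $\mathbf a\mapsto\max_{\mathbf x}(F(\mathbf x)+\mathbf a\cdot\mathbf x)$ has a second-order expansion at almost every $\mathbf a$. By Fubini's theorem, almost every $F$ has such an expansion at $\mathbf a=0$. In that case,
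$$F(\mathbf x)+\mathbf a\cdot\mathbf x\le F(\boldsymbol\theta)+\mathbf a\cdot\boldsymbol\theta+C_F|\mathbf a|^2\quad\text{for all }\mathbf a,\mathbf x.$$
Taking $\mathbf a=(\mathbf x-\boldsymbol\theta)/(2C_F)$ gives, for some $\kappa>0$,
$$F(\mathbf x)\le F(\boldsymbol\theta)-\kappa|\mathbf x-\boldsymbol\theta|^2.\tag{A.3}$$
This proves uniqueness. It now suffices to consider those $F$ in a fixed ball that satisfy (A.3) with a fixed $\kappa$. Constants may depend on both.

Let $\mathbf y_x(F)$ be the lexicographically smallest maximizer of $F(x,\cdot)$; this variable is absent when $d=1$. Let $I_w\ni\theta_1$ have left endpoint $x_w$ and length $\varepsilon$, and write $\mathbf y=\mathbf y_{x_w}(F)$. Because $\varphi\in C^1$, the function $\partial_1F$ is Lipschitz in its last $d-1$ variables. By (A.3),
$$0\le F(x_w,\mathbf y)-F(x_w,\boldsymbol\theta')\le-\kappa|\mathbf y-\boldsymbol\theta'|^2+C\varepsilon|\mathbf y-\boldsymbol\theta'|.$$
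Hence $|\mathbf y-\boldsymbol\theta'|\le C\varepsilon$, and
$$\sup_{I_w}|\partial_1F(\cdot,\mathbf y)|\le\sup_{I_w}|\partial_1F(\cdot,\boldsymbol\theta')|+C\varepsilon.\tag{A.4}$$

(a) Let $\mathcal Z_w$ be the set of $F$ in the ball with $\sup_{I_w}|\partial_1F(\cdot,\mathbf y_{x_w}(F))|\le C\varepsilon^{\gamma-1}$. If $\theta_1\notin E_N$, Lemma A.5 and (A.4) place $F$ in $\mathcal Z_w$ for infinitely many regular $w$.

Fix representatives of a basis of $W$. For a regular $w$, (A.2) shows that one of them, say $g$, satisfies $\operatorname{osc}_{I_w}g'\ge c\varepsilon^{\alpha-1}$. Consider the planes
$$F+\lambda(x_1-x_w)+\mu\,(g(x_1)-g(x_w)),\qquad(\lambda,\mu)\in\mathbb R^2.$$
The point $\mathbf y_{x_w}$ is constant on each plane. The parameter difference $(\lambda,\mu)$ of two points of $\mathcal Z_w$ in one plane therefore satisfies $\sup_{I_w}|\lambda+\mu g'|\le C\varepsilon^{\gamma-1}$. Thus $\mu$ ranges over an interval of length at most $C\varepsilon^{\gamma-\alpha}$. For each $\mu$, the parameter $\lambda$ ranges over an interval of length at most $C\varepsilon^{\gamma-1}$. Fubini's theorem and (A.1) give
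$$\sum_{w\text{ regular}}|\mathcal Z_w|\le C\sum_k2^k\,2^{-k(2\gamma-\alpha-1)}<\infty.$$
The Borel–Cantelli lemma proves (a).

(b) By uniqueness, the condition implies $\partial_1F(t,\mathbf y_t(F))=0$. This holds at exactly one point of each line $F+\lambda(x_1-t)$.

(c) By a countable union, we may assume that the bound holds on all of $[0,1]$ with a fixed constant. Equivalence of norms on $V$ then gives $\sup_{I_w}|\partial_1F(\cdot,\boldsymbol\theta')|\le C\varepsilon$ whenever $\theta_1\in I_w$. By (A.4), $|\partial_1F(x_w,\mathbf y_{x_w}(F))|\le C\varepsilon$. Slicing along the lines $F+\lambda(x_1-x_w)$ shows that these $F$ lie in a set of measure at most $C|I_w|$. Cover $E_N$ by dyadic intervals of arbitrarily small total length, and use (a). □

**Lemma A.7.** *Let $N\ge5$, and let $F$ be a finite linear combination of integer translates of $\phi$. Then $\nabla F$ is differentiable almost everywhere and maps null sets to null sets.*

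*Proof.* By (W.3), $\varphi'$ is absolutely continuous, which gives the first claim. The periodic function
$$\omega=1+\sum_k|\varphi''(\cdot-k)|$$
is locally integrable. On a cube $Q=\prod_jI_j$, we have $\operatorname{osc}_Q\partial_jF\le C\int_{I_j}\omega$. Hence $|\nabla F(Q)|\le C\int_Q\prod_j\omega(x_j)\,d\mathbf x$. Cover a bounded null set by nonoverlapping cubes of arbitrarily small total volume. □

*Proof of Theorem 3.1.* (i) Each coordinate of $\widehat{\boldsymbol\Theta}_n$ is the smallest maximizer of the corresponding one-dimensional section of $\widehat f_n$. It suffices to show that the smallest maximizer of any $g\in V$ is one of the *nodes* $0,1,\frac12,\frac14,\dots$

Here $r_0=(1+\sqrt3)/4$ and $r_1=(1-\sqrt3)/4$. The space $V$ is spanned by the affine functions and one function $g_0$ vanishing at $0$ and $1$. By Lemma A.1,
$$g_0(t/2)=r_0g_0(t)+g_0(\tfrac12)\,t,\qquad g_0((1+t)/2)=r_1g_0(t)+g_0(\tfrac12)(1-t).$$
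If $g_0(\frac12)$ were zero, these equations would force $g_0=0$. We may thus take $g_0(\frac12)=1$. The equations then exhibit $g_0$ as the fixed point of a contraction on the continuous functions vanishing at both endpoints.

Let $2^{-\beta}=r_0$, so that $0<\beta<1$. Let $g_*$ interpolate the concave function $(t^\beta-t)/(r_0-\frac12)$ linearly between the nodes. Then $g_*(t/2)=r_0g_*(t)+t$, so $g_*=g_0$ at the nodes. Also $g_*\le2(1-t)$, with equality on $[\frac12,1]$. Since $-\frac12<r_1<0$, the contraction preserves the set $\{0\le u\le g_*\}$. Hence $0\le g_0\le g_*$.

Write $g=l+\mu g_0$ with $l$ affine. If $\mu\le0$, then $g\le l$ with equality at the endpoints, so the smallest maximizer is $0$ or $1$. If $\mu>0$, then $g\le l+\mu g_*$ with equality at the nodes. A maximizer strictly between two consecutive nodes then forces both nodes to be maximizers. In either case, the smallest maximizer is a node.

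(ii) The point $\widehat{\boldsymbol\Theta}_n$ maximizes $\widehat f_n$ on its closed cell, and it is a critical point. Apply Lemma A.6(a), (b) and Lemma A.2 to each of the countably many cells, and permute the coordinates.

(iii) Let $U\subset[0,1]^d$ be a Borel null set. The functions $F\in\mathbb V$ with a critical point in $U$ form an analytic, hence measurable, set. For a fixed $F$, the function $F+\mathbf a\cdot\mathbf x$ belongs to this set exactly when $\mathbf a\in-\nabla F(U)$. By Lemma A.7 and Fubini's theorem, the set is null. Lemma A.2 completes the proof. □

*Proof of Corollary 4.1.* Combine Lemma A.6(c) with Lemma A.2. □

*Proof of Lemma 3.1.* Let $\chi$ be bounded and supported in a cube $D$. We claim that, almost surely,
$$\sup_{\mathbf k}\Big|\frac1{nh^d}\sum_{i\le n}\chi(\mathbf X_i/h-\mathbf k)-f(h\mathbf k)\int\chi\Big|\to0.\tag{A.5}$$
By (C.2), this holds when each summand is replaced by its conditional expectation. On the event $\{\|\bar f_n\|_\infty\le\|f\|_\infty+1\}$, which occurs eventually, the remaining martingale has predictable variation at most $Cnh^d$. By Freedman's inequality [19], the probability that this event occurs and the martingale exceeds $\epsilon nh^d$ in absolute value is at most $2e^{-cnh^d}$. A union bound and the Borel–Cantelli lemma handle the $O(n)$ indices with $|h\mathbf k|\le R$.

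For the other indices, let $\sigma_{\mathbf k}$ be the first time at which $\mathbf X_i\in h(\mathbf k+D)$. Apply the same inequality to $|\chi|$ over the times $\sigma_{\mathbf k}<i\le n$, conditionally on $\mathcal F_{\sigma_{\mathbf k}}$. The bound acquires the factor $\mathbb P(\sigma_{\mathbf k}\le n)$, and these factors sum to at most $Cn$. Eventually, therefore, all the normalized sums are bounded in absolute value by $2\epsilon+C\sup_{h(\mathbf k+D)}\bar f_n$. A uniformly continuous density vanishes at infinity, so letting $R\to\infty$ and $\epsilon\to0$ proves (A.5).

Taking $\chi=\phi$ and using $\sum_{\mathbf k}\phi(\cdot-\mathbf k)=1$ gives uniform consistency. In particular, $f(\widehat{\boldsymbol\Theta}_n)\to\max f>0$. Taking $\chi=\mathbf 1_{[0,1)^d}$ then shows that the number of observations in the cell of $\widehat{\boldsymbol\Theta}_n$ tends to infinity. □

*Proof of Theorem 3.2.* Put $\rho_n=(nh^{d+4})^{-1/2}\to0$, so that $\widehat{\boldsymbol\Theta}_n=\boldsymbol\Theta+h\rho_n\boldsymbol\xi_n$.

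(i) Every interval of length $l\le1$ contains an open interval of length $l/8$ that misses $S$. Indeed, it contains an open interval of length $l/2$ free of integers, and the open right half of that interval contains at most one point of $S$. By Theorem 3.1(i), any translate of the first coordinate of $\boldsymbol\xi_n$ therefore avoids a deterministic subinterval of $[0,1]$ of length $1/8$, for all large $n$. This is incompatible with convergence to a nondegenerate normal law.

(ii) Lemma 3.1 gives $\widehat{\boldsymbol\Theta}_n\to\boldsymbol\Theta$. Reproduction of quadratics and Taylor's formula give $\nabla\mathbb E\widehat f_n-\nabla f=O(h^2)$ uniformly. Bernstein's inequality for the $O(h^{-d})$ relevant coefficients then yields, on a fixed ball around $\boldsymbol\Theta$,
$$\sup|\nabla\widehat f_n-\nabla f|=O(h^2)+O_{\mathbb P}\Big(\sqrt{\log n/(nh^{d+2})}\Big)=o_{\mathbb P}(h).$$
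Since $H$ is nonsingular, $\rho_n\boldsymbol\xi_n\to0$ in probability.

Write $\boldsymbol\Theta/h=\mathbf k_n+\mathbf t_n$ with $\mathbf k_n\in\mathbb Z^d$ and $\mathbf t_n\in[0,1)^d$. It suffices to argue along subsequences on which $\mathbf t_n\to\mathbf t$. Let $\Lambda$ be the finite set of $\mathbf k$ for which the support of $\phi(\cdot-\mathbf k)$ meets $[-1,2]^d$. Let $q$ be the second-order Taylor polynomial of $f$ at $\boldsymbol\Theta$, and put
$$Z_{n,\mathbf k}=\sqrt{nh^d}\Big(\widehat c_{\mathbf k_n+\mathbf k}-\int q(h(\mathbf k_n+\mathbf x))\phi(\mathbf x-\mathbf k)\,d\mathbf x\Big),\qquad\mathbf k\in\Lambda.$$
The means are $O(\sqrt{nh^{d+6}})\to0$. By orthonormality and Lindeberg's theorem, $Z_n$ converges in law to $Z\sim\mathcal N(0,f(\boldsymbol\Theta)I_\Lambda)$. Since $q$ is reproduced, the equation $\nabla\widehat f_n(\widehat{\boldsymbol\Theta}_n)=0$ reads, when $|\rho_n\boldsymbol\xi_n|<1$,
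$$H\boldsymbol\xi_n+\sum_{\mathbf k\in\Lambda}Z_{n,\mathbf k}\nabla\phi(\mathbf t_n+\rho_n\boldsymbol\xi_n-\mathbf k)=0.\tag{A.6}$$
By continuity of $\nabla\phi$, $\boldsymbol\xi_n$ converges in law to $\boldsymbol\xi_\infty=-H^{-1}\sum_{\mathbf k}Z_{\mathbf k}\nabla\phi(\mathbf t-\mathbf k)$. Its covariance is the limit of $\Sigma_n$, which proves (ii).

(iii) For $N=3,4$, the measure $\mu_n$ is singular by Theorem 3.1(ii), and its mass tends to one by Lemma 3.1. The distance therefore tends to one. Now let $N\ge5$.

We first show that $Z_n\to Z$ in total variation. Let $D$ be a cube containing the supports of all $\phi(\cdot-\mathbf k)$, $\mathbf k\in\Lambda$, in its interior. Let $Y=(\phi(\mathbf U-\mathbf k))_{\mathbf k\in\Lambda}$ with $\mathbf U$ uniform on $D$. No nontrivial combination of these translates is constant on $D$, so the partial derivatives of the map $\mathbf U\mapsto Y$ span $\mathbb R^\Lambda$. A sum of finitely many independent copies of $Y$ therefore has an absolutely continuous component. By Prokhorov's theorem [20, Theorem 2.2], this implies that the central limit theorem for $Y$ holds in total variation.

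For large $n$, the density of $\mathbf X_i/h-\mathbf k_n$ is at least $h^df(\boldsymbol\Theta)/2$ on $D$. Its law is thus a mixture in which the uniform law on $D$ has weight $\pi_n=|D|h^df(\boldsymbol\Theta)/2$. With probability tending to one, at least $\lfloor n\pi_n/2\rfloor$ observations come from this component. Separating that many of them shows that $Z_n$ is within $o(1)$ in total variation of $Z'+Z_n''$, where $Z'$ is a fixed nondegenerate Gaussian vector independent of $Z_n''$. The densities of these sums are uniformly Lipschitz. Their weak convergence therefore implies pointwise convergence, and Scheffé's lemma proves the claim.

Decompose $Z=Z^\perp+\sum_j\zeta_j(k_j)_{\mathbf k\in\Lambda}$, with $Z^\perp$ orthogonal to the $d$ vectors $(k_j)_{\mathbf k\in\Lambda}$. The vector $\boldsymbol\zeta$ is independent of $Z^\perp$ and has a Gaussian density $\psi$. By (3.1), equation (A.6) with $Z$ in place of $Z_n$ becomes $\boldsymbol\zeta=\Psi_n(\boldsymbol\xi)$, where
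$$\Psi_n(\boldsymbol\xi)=-H\boldsymbol\xi-\sum_{\mathbf k}Z^\perp_{\mathbf k}\nabla\phi(\mathbf t_n+\rho_n\boldsymbol\xi-\mathbf k).$$
Fix $R$. Since quadratics are reproduced, Lemma A.7 applies to $\Psi_n$ on $[-R,R]^d$. The area formula holds for almost everywhere differentiable maps that send null sets to null sets [21]. Thus, uniformly over compact $K\subset[-R,R]^d$,
$$\mathbb P(\boldsymbol\xi_n\in K)\le\mathbb P(\boldsymbol\zeta\in\Psi_n(K))+o(1)\le\mathbb E\int_K\psi(\Psi_n)\,|\det D\Psi_n|+o(1).\tag{A.7}$$

The $j$th row of $D\Psi_n+H$ is bounded by $C|Z|\rho_n\omega(t_{n,j}+\rho_n\xi_j)$, and
$$\int_{-R}^R\rho_n\omega(t_{n,j}+\rho_ns)\,ds\to0.$$
These bounds involve a different variable for each row. Expanding the determinant therefore gives
$$\mathbb E\int_{[-R,R]^d}|\det D\Psi_n-\det(-H)|\to0.$$
Also, $\Psi_n$ converges pointwise to $\Psi(\boldsymbol\xi)=-H\boldsymbol\xi-\sum_{\mathbf k}Z_{\mathbf k}^\perp\nabla\phi(\mathbf t-\mathbf k)$. The right side of (A.7) thus converges, uniformly in $K$, to
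$$\mathbb E\int_K\psi(\Psi)\,|\det H|=\mathbb P(\boldsymbol\xi_\infty\in K).$$
Inner regularity and tightness extend this one-sided bound uniformly to all Borel sets. Passing to complements gives convergence in total variation. □

## B. The matrices of orders three and four

We prove Lemma A.3. Transposition changes neither irreducibility nor the exponents, so we work with $A_e=r_0\widetilde A_e$. We use three sufficient conditions.

- **Irreducibility.** In dimension at most three, a nontrivial common invariant subspace gives a common eigenvector of the matrices or of their transposes. It therefore suffices that the commutator be nonsingular.
- **First exponent.** Suppose that $\nu$ is continuous, homogeneous of degree one, and positive on the nonzero vectors of an invariant cone. If $\nu(A_0v)\nu(A_1v)\ge\varrho\,\nu(v)^2$ on this cone, averaging logarithms gives $\alpha_1\le-\frac12\log_2\varrho$. It suffices to have $\varrho>1/16$.
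- **Second exponent.** It suffices that $\|\wedge^2A_0\|\,\|\wedge^2A_1\|<2^{-8}$ in some operator norm.

The constants $r_0,a,b,c$ below are computed from [13, Table 6.1] and rounded to six decimals. The margins in the inequalities absorb this rounding.

**Order three.** Here $r(z)=r_0(1-az+bz^2)$, with $r_0=0.470467$, $a=0.574503$ and $b=0.105889$, so
$$\widetilde A_0=\begin{pmatrix}1&0\\b&-a\end{pmatrix},\qquad\widetilde A_1=\begin{pmatrix}-a&1\\0&b\end{pmatrix}.$$
The commutator has determinant $ab(1+a+b)\ne0$. The cone $|y|\le|x|/4$ is invariant, because $b+a/4<1/4$ and $b<a-1/4$. The choice $\nu(x,y)=|x|$ gives $\varrho=r_0^2(a-1/4)>0.07$. Finally, $|\det A_0\det A_1|=r_0^4a^2b<0.002$.

**Order four.** Here $r(z)=r_0(1-az+bz^2-cz^3)$, with
$$r_0=0.325803,\quad a=0.897069,\quad b=0.326736,\quad c=0.046000,\quad\Delta:=ab-c=0.247105.$$
The matrices are
$$\widetilde A_0=\begin{pmatrix}1&0&0\\b&-a&1\\0&-c&b\end{pmatrix},\qquad\widetilde A_1=\begin{pmatrix}-a&1&0\\-c&b&-a\\0&0&-c\end{pmatrix}.$$
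Their commutator has determinant between $0.014$ and $0.015$. Their exterior squares are
$$\begin{pmatrix}-a&1&0\\-c&b&0\\-bc&b^2&-\Delta\end{pmatrix},\qquad\begin{pmatrix}-\Delta&a^2&-a\\0&ac&-c\\0&c^2&-bc\end{pmatrix}.$$
For the norm $\max(|v_1|,|v_2|/0.08,|v_3|/0.04)$, these have operator norms below $0.98$ and $0.35$. Since $0.343\,r_0^4<0.00387<2^{-8}$, only the first exponent remains.

*An invariant cone.* Subtract $b$ times the first coordinate from the second. In the new coordinates,
$$\widetilde A_0(x,y,z)=\big(x,\ z-a(y+bx),\ bz-c(y+bx)\big),$$
$$\widetilde A_1(x,y,z)=\big(y-(a-b)x,\ \Delta x-az,\ -cz\big).$$
Let $\mathcal C=\{|z|\le0.012|x|+0.08|y|\}$, and denote image coordinates by primes.

For $\widetilde A_0$, substituting $y=(z-y')/a-bx'$ in the cone inequality gives $|z|\le0.042|x'|+0.098|y'|$. Since $z'=(cy'+\Delta z)/a$, we get $|z'|\le0.0116|x'|+0.0783|y'|$.

For $\widetilde A_1$, substituting $x=(y'+az)/\Delta$ and $y=x'+(a-b)x$ gives $|z|\le0.11|x'|+0.3|y'|$. Hence $|z'|\le0.006|x'|+0.014|y'|$. Thus $\mathcal C$ is invariant.

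*A growth function.* Let $\ell$ be the piecewise linear function through the points
$$(-0.8,\,0.55),\quad(-0.3,\,1),\quad(-0.2,\,1),\quad(0.5,\,0.16),$$
extended by constants outside $[-0.8,0.5]$. It dominates the concave function
$$\ell_0(s)=\min\{1,\ 1.27+0.9s,\ 0.76-1.2s\}.$$
Define $\nu(x,y,z)=\max\{|x|\ell(y/x),\,0.16|y|\}$, extended continuously to $x=0$, and write $\nu_e=\nu(\widetilde A_ev)$. We claim that
$$\nu_0\nu_1\ge0.6\,\nu(v)^2\qquad\text{for }v\in\mathcal C.\tag{B.1}$$
This suffices, because $0.6\,r_0^2>0.0636>1/16$.

By homogeneity, symmetry and continuity, we may take $v=(1,s,u)$ with $|u|\le0.012+0.08|s|$. The first two coordinates of the images are $(1,s_0)$ and $(-X,Y)$, where
$$s_0=u-a(s+b),\qquad X=a-b-s,\qquad Y=\Delta-au.$$
Note that $|Y-0.247|\le0.011+0.072|s|$. For $s\le0.5$, we have $X>0$ and
$$\nu_0\ge\ell_0(s_0),\qquad\nu_1\ge\min\{X,\ 1.27X-0.9Y,\ 0.76X+1.2Y\}.\tag{B.2}$$

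*Case $-0.8\le s\le0.5$.* We use (B.2), except that on $[0.23,0.5]$ we use $\nu_1\ge0.55X$, which holds because $Y>0$. On each trapezoid of pairs $(s,u)$ between consecutive columns of the table below, the two lower bounds are concave and $\nu(v)=\ell(s)$ is affine. The geometric mean of two positive concave functions is concave. It therefore suffices to check the vertices. The entries hold for both extreme values of $u$, and at $s=0.23$ for both bounds on $\nu_1$.

| $s$ | $-0.8$ | $-0.3$ | $-0.2$ | $0$ | $0.23$ | $0.5$ |
|---|---|---|---|---|---|---|
| the bound on $\nu_0$ is at least | 0.159 | 0.74 | 0.86 | 0.99 | 0.79 | 0.55 |
| the bound on $\nu_1$ is at least | 1.25 | 0.85 | 0.73 | 0.49 | 0.18 | 0.038 |
| $0.6\,\ell(s)^2$ is at most | 0.182 | 0.6 | 0.6 | 0.347 | 0.141 | 0.016 |

In every column, the product of the first two entries exceeds the third.

*Case $s\le-0.8$.* Here (B.2) gives $\nu_1\ge0.71+0.67|s|$. If $|s|\le3$, then $\nu(v)=0.55$ and $\nu_0\ge0.16$, so $\nu_0\nu_1>0.19>0.6\,\nu(v)^2$. If $|s|\ge3$, then $s_0\ge0.7|s|$ and $\nu(v)\le0.19|s|$, so $\nu_0\nu_1\ge0.075s^2>0.6\,\nu(v)^2$.

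*Case $s\ge0.5$.* Here $\nu(v)=0.16\max(1,s)$ and $s_0\le-0.817s$, so
$$\nu_0\ge\max(0.55,\ 0.13s),\qquad\nu_1\ge0.16\max(s-0.571,\ 0.236-0.072s).$$
For $s\le1$, the last maximum is at least $0.18$, and $0.55\cdot0.18>0.096=0.6\cdot0.16$. For $1\le s\le3$, we have $0.55(s-0.571)\ge0.096s^2$. For $s\ge3$, we have $0.13s(s-0.571)\ge0.096s^2$.

This proves (B.1) and completes the proof of Lemma A.3. □
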